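# Box-constrained quadratic programs with bounded, centered i.i.d. coefficients have almost binary optimal solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bonami, Günlük and Linderoth found that forcing all variables of a box-constrained quadratic program (BoxQP) to be binary barely changes the optimal value of the standard random test instances. We explain this observation. Let the off-diagonal Hessian entries be i.i.d. with a fixed nondegenerate law of mean zero on $[-1,1]$, and let the diagonal and linear coefficients be at most $D\ge2$ in absolute value. We prove that an optimal solution has $O(D^2\log D)$ fractional coordinates in expectation and that the binary restriction loses $O(D^3\log D)$ in expectation, whatever the number $n$ of variables. Among bounds independent of $n$, both are optimal up to the logarithm. For fixed $D$, the number of coordinates in which the continuous and binary optima differ is bounded in probability, and for large $n$ the restriction is exact with probability bounded away from zero.

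**Keywords** Nonconvex quadratic programming · Boolean Quadric Polytope · Probabilistic analysis

**Mathematics Subject Classification** 90C20 · 90C26 · 60C05

## 1 Introduction and preliminaries

For a symmetric matrix $Q\in\mathbb R^{n\times n}$ and a vector $c\in\mathbb R^n$, let $q(x)=\frac12x^TQx+c^Tx$. This paper concerns the problem

$$\text{BoxQP:}\qquad z:=\min\{q(x)\mid x\in[0,1]^n\}.$$

A coordinate is *fractional* if it lies strictly between 0 and 1. A variable with $Q_{ii}\le0$ may be declared binary without loss [9], but no such guarantee holds when $Q_{ii}>0$. We ask how many variables are actually fractional at the optimum of a random instance.

### 1.1 The BQP restriction

Bonami, Günlük and Linderoth [4] bound $z$ from above by

$$z^U:=\min\{q(x)\mid x\in\{0,1\}^n\}.$$

This is a linear program over the Boolean Quadric Polytope (BQP), and they call it the *BQP restriction*. Its error can be linear in $n$, as $q(x)=\sum_i(x_i^2-x_i)$ shows. On their test set it is very accurate, and they found no link between this accuracy and the number of negative eigenvalues or diagonal entries.

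They discuss relative errors, but the absolute errors in their appendix show more. For $20\le n\le90$, about two thirds of the instances have $z^U=z$, and the largest error hardly grows with $n$.

**Table 1** Absolute error of the restriction, computed from [4, Table 8]

| $n$ | Instances | With $z^U=z$ | Largest $z^U-z$ |
|---|---|---|---|
| 20–40 | 42 | 29 | 4.13 |
| 50–70 | 21 | 13 | 4.15 |
| 80–90 | 18 | 12 | 5.29 |
| 100–125 | 18 | 7 | 245.47 |

The last row is an exception. We suspect that its hardest integer programs were not solved to optimality, but we have not rerun them.

### 1.2 Random instances

Fix a random variable $\xi$ with values in $[-1,1]$, mean zero and variance $\sigma^2>0$. Throughout the paper:

- the entries $Q_{ij}=Q_{ji}$, $i<j$, are independent copies of $\xi$;
- the numbers $Q_{ii}$ and $c_i$ are deterministic and satisfy $|Q_{ii}|,|c_i|\le D$, where $D\ge2$.

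By conditioning, the diagonal and $c$ may also be random, provided they are independent of the off-diagonal entries. The law of $\xi$ may have atoms. After scaling, the model therefore covers the generator behind the test set [12], which fills a fixed proportion of $Q$ with random integers from $[-50,50]$.

The letters $C$ and $\kappa$ denote large and small positive constants that depend only on the law of $\xi$ and may change between occurrences. Numbered constants are fixed.

### 1.3 Related results

The closest results concern the simplex. Chen, Peng and Zhang [6] proved an exponential tail bound for the support size of the optimum of a random standard quadratic program, under assumptions on the law of the entries. Chen and Pittel [7] obtained polylogarithmic bounds for a wider class of laws. Chen [5] showed that for the Gaussian orthogonal ensemble a vertex is optimal with probability tending to one.

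We know of no corresponding result for the box, whose $2^n$ vertices make the binary problem itself a spin glass [3]. The fractional coordinates must index a positive semidefinite submatrix of $Q$, so a union bound gives $O(\log n)$ of them for fixed $D$. This condition alone can give nothing better. For example, if $\xi$ has an atom at zero and the diagonal is positive, such submatrices of order $\kappa\log n$ exist with high probability.

Two earlier ideas guide our proof. The first is the stability argument of Palmer and Pond [10] and Anderson [1], revisited by Yan et al. [14]. It predicts that few spins of a ground state are cheap to flip, since otherwise some group of them could be flipped at a profit. Lemma 5 is a version of this prediction for our model, with a logarithmic loss. The second is that randomness separates the best solution from its competitors, as in the winner-gap bounds of Beier and Vöcking [2]. We need a bound of this kind that does not deteriorate with $n$, and we obtain it by counting pivotal entries as in Russo's formula [11].

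### 1.4 Our contribution

Section 2 shows that a random submatrix is very unlikely to satisfy the necessary conditions for optimality.

Section 3 studies the variables that are cheap to flip at the binary optimum. These variables are selected by the whole matrix. We show that a union bound over their $k$-subsets nevertheless costs a factor independent of $n$, in place of $n^k$ (Corollary 1).

Section 4 contains the main results, all for the model of Sect. 1.2. Theorem 1 bounds the expected number of fractional coordinates by $CD^2\log D$, with an exponential tail, and bounds $\mathbb E[z^U-z]$ by $CD^3\log D$. Theorem 2 shows that, with any prescribed probability below one, the binary optimum fixes all but a number of variables that is independent of $n$. Theorem 3 shows that $z^U=z$ with probability bounded away from zero, for fixed $D$ and large $n$. Proposition 1 shows that the powers of $D$ in Theorem 1 cannot be lowered.

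## 2 Flips and admissible submatrices

### 2.1 Comparing two solutions

Let $N=\{1,\dots,n\}$, and let $d(x,y)$ be the number of coordinates in which $x$ and $y$ differ. Fix a binary $x$ with support $A$ and put $s_i=1-2x_i$. For $Y\subseteq N$, let $x\oplus Y$ be obtained by flipping the coordinates in $Y$. Then

$$q(x\oplus Y)-q(x)=\sum_{i\in Y}\Delta_i(x)+J_s(Y), \tag{1}$$

where

$$\Delta_i(x):=s_i\,\partial_iq(x)+\tfrac12Q_{ii},\qquad J_s(Y):=\sum_{i<j,\ i,j\in Y}s_is_jQ_{ij}.$$

Let $\hat x$ be the lexicographically first optimal solution of the restriction. Its *flip costs* are $\Delta_i:=\Delta_i(\hat x)\ge0$, and we put

$$S(t):=\{i\in N\mid\Delta_i\le t\}.$$

For fixed $x$ and $i\ne j$, set $W_{ij}=-Q_{ij}$ if $i,j\in A$, and $W_{ij}=Q_{ij}$ otherwise. For all $y\in[0,1]^n$,

$$q(y)-q(x)=\ell_x(y)+\sum_{i<j}W_{ij}\,|y_iy_j-x_ix_j|, \tag{2}$$

where $\ell_x$ does not involve the off-diagonal entries. Increasing an entry of $W$ can therefore only favor $x$. Moreover,

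$$\Delta_i(x)=s_i\left(c_i+\tfrac12Q_{ii}\right)+\sum_{j\in A\setminus\{i\}}W_{ij}. \tag{3}$$

We record two elementary facts. First, let $w,w'$ be i.i.d., bounded and centered, and let $G$ be a bounded measurable function. Exchanging $w$ and $w'$ in the term containing $G(w')$ gives

$$\mathbb E\big[(w-w')^+(G(w)-G(w'))\big]=\mathbb E[(w-w')G(w)]=\mathbb E[wG(w)]. \tag{4}$$

Second, fix $\eta\in(0,\frac12]$ with $\mathbb P(\xi\ge2\eta)\ge\eta$ and $\mathbb P(\xi\le-2\eta)\ge\eta$. For any finite list of numbers in $[-1,1]$,

$$\text{mean}\le\eta/2\quad\Longrightarrow\quad\text{at least a fraction }\eta/4\text{ of the numbers are at most }\eta. \tag{5}$$

Indeed, if this fraction is $f$, the mean is at least $\eta-2f$.

### 2.2 Admissible sets

Call $T\subseteq N$ *$t$-admissible* if some sign vector $s$ satisfies $J_s(Y)\ge-t|Y|$ for all $Y\subseteq T$. By (1), every subset of $S(t)$ is $t$-admissible.

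**Lemma 1** *Let $\gamma=\sigma/80$. Fix a sign vector $s$ and a set of $b\ge C$ indices. With probability at least $1-e^{-\kappa b}$, this set has a subset $Y$ with $J_s(Y)\le-\gamma b^{3/2}$.*

*Proof* Split the set into $U$ and $V$ with $|U|=\lfloor b/2\rfloor$. Let $V'$ consist of the $i\in V$ with $\sum_{j\in U}s_is_jQ_{ij}\le-\sigma\sqrt{|U|}$. These conditions are independent. By the Berry–Esseen theorem, each has probability at least $0.15$ for large $b$. Hence $|V'|\ge b/20$ except with probability $e^{-\kappa b}$.

In that case the pairs between $U$ and $V'$ contribute at most $-2\gamma b^{3/2}$ to $J_s(U\cup V')$. The entries inside $U$ and inside $V$ are independent of $V'$. By Hoeffding's inequality, the remaining pairs contribute more than $\gamma b^{3/2}$ with probability at most $e^{-\gamma^2b/2}$. □

We next use Finner's inequality [8] in the following form. If events $\mathcal E_a$ are determined by subsets of a family of independent random variables, and each variable belongs to $r$ of the subsets, then $\mathbb P(\bigcap_a\mathcal E_a)\le\prod_a\mathbb P(\mathcal E_a)^{1/r}$.

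**Lemma 2** *If $t\ge1$ and $k\ge Ct^2$, a fixed set of $k$ indices is $t$-admissible with probability at most $2^ke^{-\kappa k^2/t^2}$.*

*Proof* Choose an integer $b\le Ct^2$ so large that Lemma 1 applies and $\gamma\sqrt b>t$. For a fixed sign vector, admissibility requires the conclusion of Lemma 1 to fail on all $\binom kb$ subsets of size $b$. Each entry lies in $\binom{k-2}{b-2}$ of them. Finner's inequality bounds the probability by

$$\exp\Big(-\kappa b\,\frac{k(k-1)}{b(b-1)}\Big)\le e^{-\kappa k^2/b}.$$

Now sum over the $2^k$ sign vectors. □

### 2.3 A likely event

Let $Q^\circ$ be $Q$ with its diagonal set to zero. Its spectral norm satisfies $\mathbb P(\|Q^\circ\|>C(\sqrt n+u))\le4e^{-u^2}$ for $u>0$ [13, Corollary 4.4.8]. Thus $\mathbb E\|Q^\circ\|^2\le Cn$, and for some $C_0\ge1$ we have $\|Q^\circ\|\le C_0\sqrt n$ except with probability $4e^{-n}$.

Until the end of Sect. 3 we assume that

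$$n\ge n_0\quad\text{and}\quad D\le\gamma\sqrt n/8, \tag{6}$$

where $n_0$ is sufficiently large in terms of the law of $\xi$. Let $\mathcal G$ be the event that $\|Q^\circ\|\le C_0\sqrt n$ and $z^U\le-\frac34\gamma n^{3/2}$. The diagonal and linear terms contribute at most $2Dn$ to $q$, so Lemma 1 with all signs positive gives

$$\mathbb P(\mathcal G^c)\le e^{-\kappa n}.$$

On $\mathcal G$, every binary $y$ satisfies $q(y)\ge-C_0\sqrt n\sum_iy_i$. With $\delta=\gamma/(2C_0)$, it follows that

$$\text{on }\mathcal G,\text{ every binary }y\text{ with }q(y)\le z^U+n\text{ has at least }\delta n\text{ ones.} \tag{7}$$

## 3 Cheap flips at the binary optimum

### 3.1 Reinforcing a solution

We first show that a few chosen variables can be held more firmly at their values while the law of the instance changes only by a constant factor.

Fix a binary $x$ with at least $\delta n$ ones, a set $T$ of $k$ indices, and numbers $t,\lambda$, where $1\le k,t,\lambda\le n^{1/5}$. Call a symmetric matrix $Q'$ a *reinforcement* of $Q$ if it agrees with $Q$ on the diagonal and on $T\times T$, and its objective $q'$ and flip costs $\Delta'$ satisfy

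$$q'(y)-q'(x)\ge q(y)-q(x)+\lambda\sum_{i\in T}|y_i-x_i|\qquad\forall y\in[0,1]^n, \tag{8}$$

$$\Delta_i'(x)\le t+C_1(\lambda+k)\qquad\forall i\in T. \tag{9}$$

The constant $C_1$ is chosen in the next proof.

**Lemma 3** *Fix the entries in $T\times T$, and let $\pi$ be the law of the other off-diagonal entries. Let $\mathcal A$ be an event on which $\|Q^\circ\|\le C_0\sqrt n$ and $\Delta_i(x)\le t$ for all $i\in T$. If an event $\mathcal B$ contains every reinforcement of every member of $\mathcal A$, then $\pi(\mathcal A)\le4\pi(\mathcal B)$.*

*Proof* To *lift* an entry $w$ of $W$, draw an independent $w'$ from the original law of that entry, and replace $w$ by $w'$ with probability $(w'-w)^+/2$. A lift never decreases the entry. By (4), it multiplies the original law by the density $1+w/2$.

Let $B$ be the support of $x$ with $T$ removed, so $|B|\ge\delta n/2$. A *step at $i\in T$* picks a uniformly random ordered pair $(j,l)$ of distinct elements of $B$ and lifts $W_{ij}$ and $W_{jl}$ independently. Starting in $\mathcal A$, perform $r=\lceil C(\lambda+k)\rceil$ steps at each $i\in T$.

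Only the steps at $i$ affect row $i$, so $\Delta_i(x)$ grows by at most $2r$. This gives (9). The norm of $Q^\circ$ grows by at most $4kr=O(n^{2/5})$. The process therefore stays in

$$\mathcal R:=\{\|Q^\circ\|\le2C_0\sqrt n,\ \ \Delta_i(x)\le\sqrt n\ \ \forall i\in T\}.$$

For $j\in B$, let $\bar w_j$ be the mean of $W_{jl}$ over $l\in B\setminus\{j\}$. On $\mathcal R$, (3) and the Cauchy–Schwarz inequality give

$$\frac1{|B|}\sum_{j\in B}W_{ij}\le\frac{\sqrt n+2D+k}{|B|}\le\frac C{\sqrt n},\qquad \frac1{|B|}\sum_{j\in B}|\bar w_j|\le\frac{\|Q^\circ\|}{|B|-1}\le\frac C{\sqrt n}. \tag{10}$$

*The law changes little.* A step at $i$ maps $\pi$ to $\rho_i\pi$, where

$$\rho_i=\frac1{|B|}\sum_{j\in B}\Big(1+\frac{W_{ij}}2\Big)\Big(1+\frac{\bar w_j}2\Big).$$

By (10), $\rho_i\le1+C/\sqrt n$ on $\mathcal R$. Let $\nu_0$ be the restriction of $\pi$ to $\mathcal A$, and let $\nu_h$ be its image after $h$ steps. If $\nu_h\le M\pi$ and the next step is at $i$, then $\nu_{h+1}\le M\rho_i\pi$. Since $\nu_{h+1}$ is concentrated on $\mathcal R$, we get $\nu_{h+1}\le M(1+C/\sqrt n)\pi$. As $kr=o(\sqrt n)$, it follows that $\nu_{kr}\le2\pi$.

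*The outcome is often a reinforcement.* Call a step *successful* if both entries grow by at least $\eta$. By (5), (10) and Markov's inequality, at least a fraction $\eta/8$ of the $j\in B$ satisfy both $W_{ij}\le\eta$ and $\bar w_j\le\eta/2$. For each such $j$, at least a fraction $\eta/4$ of the $l$ satisfy $W_{jl}\le\eta$. A lift raises an entry of value at most $\eta$ by at least $\eta$ with probability at least $\eta^2/2$.

Thus every step succeeds with conditional probability at least $\eta^6/128$. Take the constant in $r$ large. By the Chernoff bound, a given $i$ then has fewer than $\lambda/\eta$ successes with probability at most $1/(2k)$.

By (2), a successful step increases $q(y)-q(x)$ by at least

$$\eta\big(|y_iy_j-x_i|+1-y_jy_l\big)\ge\eta\,|y_i-x_i|,$$

because $|y_i-y_iy_j|\le1-y_j\le1-y_jy_l$. No step decreases $q(y)-q(x)$. Hence (8) holds with probability at least $\frac12$, and $\frac12\pi(\mathcal A)\le\nu_{kr}(\mathcal B)\le2\pi(\mathcal B)$. □

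### 3.2 Submatrices indexed by cheap variables

A *property of $k$-sets* is a Borel condition on the off-diagonal entries of a $k\times k$ principal submatrix. Its *probability* is the probability that a fixed $k$-set satisfies it.

**Lemma 4** *There is an integer $C_2$ such that, for $1\le k,t\le n^{1/6}$ and every property of $k$-sets with probability $\beta$,*

$$\mathbb P\big(\mathcal G,\text{ and some }k\text{-subset of }S(t)\text{ has the property}\big)\le4\beta\,\mathbb E|S(t+C_2k)|^k.$$

*Proof* Fix a binary $x$ with at least $\delta n$ ones and a $k$-set $T$. Let $Z,Z'$ be any two values of the off-diagonal part of the $T\times T$ block. Replacing $Z$ by $Z'$ changes each $\Delta_i(x)$ by at most $2k$, and changes $q(y)-q(x)$ by at most

$$2\sum_{i<j,\ i,j\in T}|y_iy_j-x_ix_j|\le2k\sum_{i\in T}|y_i-x_i|.$$

So if we reinforce with $\lambda=2k$ and then replace $Z$ by $Z'$, no difference $q(y)-q(x)$ decreases. In particular, the condition $\hat x=x$ is preserved. For $C_2\ge3C_1+2$, Lemma 3 yields

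$$\mathbb P\big(\mathcal G,\ \hat x=x,\ T\subseteq S(t)\mid Z\big)\le4\,\mathbb P\big(\hat x=x,\ T\subseteq S(t+C_2k)\mid Z'\big).$$

Integrate $Z$ over the blocks that have the property and $Z'$ over all blocks. Then sum over $x$, using (7), and over $T$. □

Lemma 4 controls $S(t)$ in terms of the same set at a higher threshold. This allows a downward induction.

**Lemma 5** *There is a constant $C_3$ such that, for all integers $t\ge2$ and $k\ge C_3t^2\log t$,*

$$\mathbb P(|S(t)|\ge k)\le e^{-k}.$$

*Consequently, for every integer $j\ge1$,*

$$\mathbb E|S(t)|^j\le(C_3t^2\log t)^j+e\cdot j!. \tag{11}$$

*Proof* For each $t$, the tail bound implies (11), since $\sum_{k\ge1}k^je^{-k}\le e\cdot j!$. The tail bound is trivial for $t>n$. Suppose that it holds for all integers larger than $t$, and let $k\ge C_3t^2\log t$. If $|S(t)|\ge k$, then $S(t)$ contains a $t$-admissible $k$-set.

If $k>n^{1/6}$, Lemma 2 and a union bound show that this has probability at most $k^{6k}2^ke^{-\kappa k^2/t^2}$.

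If $k\le n^{1/6}$, put $L=t+C_2k$. Taking $C_3\ge C_2+1$, we have $C_3\le k$ and $t<L\le k^2$. The induction hypothesis and (11) give $\mathbb E|S(L)|^k\le2k^{7k}$. By Lemmas 2 and 4, the probability is at most

$$8k^{7k}2^ke^{-\kappa k^2/t^2}+\mathbb P(\mathcal G^c),$$

and in this case $\mathbb P(\mathcal G^c)\le e^{-k}/2$.

Finally, $k/(t^2\log k)$ tends to infinity with $C_3$, uniformly over $t\ge2$ and $k\ge C_3t^2\log t$. Hence $8k^{7k}2^ke^{-\kappa k^2/t^2}\le e^{-k}/2$ for large $C_3$, which settles both cases. □

**Corollary 1** *There is a constant $C_4$ such that, for all $k\ge1$, $t\ge2$ and every property of $k$-sets with probability $\beta$,*

$$\mathbb P\big(\mathcal G,\text{ and some }k\text{-subset of }S(t)\text{ has the property}\big)\le\beta\,(k+t)^{C_4k}.$$

*Proof* If $k,t\le n^{1/6}$, combine Lemma 4 with (11). Otherwise the union bound gives $\beta n^k\le\beta(k+t)^{6k}$. □

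### 3.3 Nearly optimal binary solutions

Rounding an optimal solution of BoxQP gives a good binary solution, but not necessarily $\hat x$. We therefore need to locate all good binary solutions.

**Lemma 6** *For $m\ge2$ and $u\ge1$, the probability that some binary $y$ satisfies $q(y)\le z^U+u$ and $d(y,\hat x)\ge m$ is at most $Cu\,m^{-1/2}\log^{3/2}m$.*

*Proof* By summing over $m,2m,4m,\dots$, it suffices to treat distances in $[m,2m)$. We may assume that $u\le m\le n$ and that $m$ exceeds a large constant. For binary $x$, define

$$g(x):=\min\{q(y)-q(x)\mid y\in\{0,1\}^n,\ m\le d(y,x)<2m\}.$$

We must bound $\mathbb P(g(\hat x)\le u)$.

*A good competitor flips many cheap variables.* Let $L=\lceil C\sqrt{m\log m}\rceil$. Let $\mathcal X$ be the event that $\mathcal G$ fails, or that some $Y\subseteq S(3m^2)$ with $m\le|Y|<2m$ has $J_s(Y)\le-mL/4$ for some sign vector $s$. For fixed $Y$ and $s$, this inequality has probability at most $e^{-L^2/64}$ by Hoeffding's inequality. If the constant in $L$ is large, Corollary 1 gives

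$$\mathbb P(\mathcal X)\le e^{-\kappa n}+2m\,(5m^2)^{2C_4m}\,4^me^{-L^2/64}\le2e^{-\kappa m}.$$

Suppose that $\mathcal X$ does not occur and that $g(\hat x)\le u$ is attained at $y=\hat x\oplus Y$. By (1), $\sum_{i\in Y}\Delta_i\le m+2m^2$, so $Y\subseteq S(3m^2)$. Applying (1) again gives $\sum_{i\in Y}\Delta_i\le m+mL/4\le mL/2$. Hence

$$|Y\cap S(L)|\ge m/2. \tag{12}$$

*Few entries are pivotal on average.* Fix $a\ge0$ and let $\mathcal K_x=\{\hat x=x,\ g(x)\ge a\}$. These events are disjoint. By (2), each is increasing in the matrix $W$ associated with $x$. Let $\varphi$ equal 1 on $(-\infty,L]$, equal 0 on $[2L,\infty)$, and be affine in between.

For $i\ne j$, let $W'$ be obtained from $W$ by resampling the entry $\{i,j\}$, and put

$$P_{x,ij}:=\mathbb E\big[\varphi(\Delta_i(x))\,(W_{ij}-W'_{ij})^+\,\mathbf 1\{W\in\mathcal K_x,\ W'\notin\mathcal K_x\}\big].$$

Lowering $W_{ij}$ cannot move $W$ into $\mathcal K_x$. It raises $\varphi(\Delta_i(x))$ by at most $2/L$, and does so only if $\Delta_i(x)\le3L$. Applying (4) to $G=\mathbf 1_{\mathcal K_x}\varphi(\Delta_i(x))$ as a function of $W_{ij}$, we obtain

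$$P_{x,ij}\le\mathbb E\Big[\mathbf 1_{\mathcal K_x}\Big(\varphi(\Delta_i)W_{ij}+\frac4L\mathbf 1\{\Delta_i\le3L\}\Big)\Big].$$

The vector of row sums of $W$ is $Q^\circ\mathbf 1-2\operatorname{diag}(x)Q^\circ x$, which has norm at most $3\sqrt n\|Q^\circ\|$. The Cauchy–Schwarz inequality and (11) therefore give

$$\sum_x\sum_{i\ne j}P_{x,ij}\le\mathbb E\Big[3\sqrt n\,\|Q^\circ\|\,|S(3L)|^{1/2}+\frac{4n}L|S(3L)|\Big]\le CnL\log L. \tag{13}$$

*A good competitor makes many entries pivotal.* Consider the event

$$\mathcal E_a:=\mathcal X^c\cap\{g(\hat x)\le u,\ a\le g(\hat x)<a+\eta\}.$$

On this event, take $x=\hat x$ and $y$ as above. By (12), there is a set $U\subseteq Y\cap S(L)$ with $|U|\ge m/4$ on which $x$ is constant. Let $B$ be the support of $x$ if this constant is 1, and the support of $y$ otherwise. Then $U\subseteq B$, and $|B|\ge\delta n$ by (7).

For $i\in U$ and $j\in B\setminus\{i\}$, we have $|y_iy_j-x_ix_j|=1$, and $W_{ij}=\pm Q_{ij}$ with the same sign for all these pairs. The mean of $W_{ij}$ over these ordered pairs thus has absolute value at most

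$$\frac{\|Q^\circ\|\sqrt{|U||B|}}{|U|(|B|-1)}\le\frac C{\sqrt m}\le\frac\eta2.$$

By (5) applied to $-W$, at least $\kappa mn$ of the pairs have $W_{ij}\ge-\eta$. For each of them, resampling gives $W'_{ij}\le-2\eta$ with probability at least $\eta$. This lowers $q(y)-q(x)$ by at least $\eta$, to a value below $a$, so $W'\notin\mathcal K_x$.

The left side of (13) is therefore at least $\kappa mn\,\mathbb P(\mathcal E_a)$, whence $\mathbb P(\mathcal E_a)\le CL\log L/m$. Summing over $a=0,\eta,\dots,\lfloor u/\eta\rfloor\eta$ and adding $\mathbb P(\mathcal X)$ completes the proof. □

## 4 BoxQP and its BQP restriction

We now return to the continuous problem and no longer assume (6). For use in Sect. 4.3, we treat a slightly larger family of points than the optimal solutions. Call $y$ a *candidate* if, for some $\lambda\in\mathbb R^n_+$, it minimizes

$$q_\lambda(y):=q(y)+\sum_{i\in N}\lambda_i|y_i-\hat x_i|$$

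over $[0,1]^n$. The added term is affine on the box. Taking $\lambda=0$ shows that every optimal solution of BoxQP is a candidate.

**Lemma 7** *Let $y$ minimize $q_\lambda$ over the box, and let $T$ be its set of fractional coordinates. Then:*

*(a) $T$ is $D$-admissible;*

*(b) some binary $y'$ agrees with $y$ outside $T$ and satisfies $q(y')\le q_\lambda(y)+D|T|/8\le z^U+D|T|/8$;*

*(c) $\Delta_i+\lambda_i\le d(y,\hat x)+2D$ whenever $y_i\ne\hat x_i$.*

*Proof* The principal submatrix of $Q$ on $T$ is positive semidefinite. Evaluating its quadratic form at the incidence vectors of the subsets of $T$ gives (a), with all signs positive.

For (b), round the coordinates of $y$ independently and without bias. The expected value of $q_\lambda$ increases by $\frac12\sum_iQ_{ii}y_i(1-y_i)\le D|T|/8$. In addition, $q\le q_\lambda$ and $q_\lambda(y)\le q_\lambda(\hat x)=z^U$.

For (c), let $s_i=1-2\hat x_i$. Moving $y_i$ toward $\hat x_i$ is feasible, so $s_i\partial_iq(y)+\lambda_i\le0$. Also $|\partial_iq(y)-\partial_iq(\hat x)|\le d(y,\hat x)+D$. The claim follows from $\Delta_i=s_i\partial_iq(\hat x)+Q_{ii}/2$. □

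### 4.1 The number of fractional coordinates

Let $F$ be the largest number of fractional coordinates in an optimal solution of BoxQP. Let $F^*\ge F$ be the corresponding maximum over all candidates.

**Theorem 1** *In the model of Sect. 1.2, for all $n$, all $D\ge2$ and all $k\ge CD^2\log D$,*

$$\mathbb P(F\ge k)\le\mathbb P(F^*\ge k)\le e^{-\kappa k/D^2}.$$

*In particular,*

$$\mathbb EF\le CD^2\log D\qquad\text{and}\qquad\mathbb E[z^U-z]\le CD^3\log D.$$

*Proof* We may assume that $k\le n$ is an integer. Then (6) holds, provided the constant in the hypothesis is large. Put $h=k/D^2\ge C\log D$ and $m=e^{\theta h}$, where $\theta>0$ is a small constant fixed below. The constant in the hypothesis is chosen after $\theta$, so that $h$ and $m$ are large and $kD=hD^3\le m^{1/10}$.

Suppose that a candidate $y$ has a set $T$ of exactly $k$ fractional coordinates, and let $y'$ be given by Lemma 7(b).

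If $d(y',\hat x)\ge m$, the event of Lemma 6 occurs with $u=kD$. Its probability is at most $CkD\,m^{-1/2}\log^{3/2}m\le m^{-1/3}$.

Otherwise $d(y,\hat x)\le m+k$, and Lemma 7(c) gives $T\subseteq S(m+k+2D)\subseteq S(2m)$. By Lemma 7(a), $T$ is $D$-admissible. By Lemma 2 and Corollary 1, the probability that such a set exists is at most

$$\mathbb P(\mathcal G^c)+(3m)^{C_4k}\,2^ke^{-\kappa kh}.$$

Choose $\theta=\kappa/(4C_4)$, with $\kappa$ from Lemma 2. The second term is then at most $e^{-\kappa kh/2}$ for large $h$. Since $n\ge h$, the two cases together give

$$\mathbb P(F^*=k)\le3e^{-\kappa k/D^2}.$$

Summing over all values from $k$ upward costs a factor $O(D^2)$. Halving $\kappa$ absorbs this factor, because $k/D^2\ge C\log D$.

The bound on $\mathbb EF$ follows by summing the tail. Lemma 7(b) with $\lambda=0$ gives $z^U-z\le DF/8$, which proves the last bound. □

For fixed $D$, we have $|z|\ge\frac34\gamma n^{3/2}$ on $\mathcal G$. The relative error of the restriction is therefore $O(n^{-3/2})$ in probability.

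### 4.2 Fixing variables from the binary optimum

The flip costs at $\hat x$ also indicate which variables need to be reoptimized.

**Theorem 2** *In the model of Sect. 1.2, for all $n$, $D\ge2$ and $t\ge2$, the following hold with probability at least $1-CD^3t^{-1/2}\log^{5/2}t$:*

*(a) every candidate, and hence every optimal solution of BoxQP, differs from $\hat x$ in at most $t-2D$ coordinates;*

*(b) all these coordinates belong to $S(t)$;*

*(c) $|S(t)|\le Ct^2\log t$.*

*Proof* By Lemma 7(c), (a) implies (b). We may assume that $t/D^6$ exceeds a large constant, since the probability bound is otherwise vacuous. If (6) fails, then $n\le t/2\le t-2D$, and (a) and (c) are trivial. So assume (6). By Lemma 5, (c) fails with probability at most $e^{-t}$.

Choose $k=\lceil CD^2\log t\rceil$ so that Theorem 1 gives $\mathbb P(F^*\ge k)\le1/t$. Our assumption on $t$ ensures that $k+2D\le t/2$. If $F^*<k$ and (a) fails, Lemma 7(b) gives a binary $y'$ with $q(y')\le z^U+kD$ and $d(y',\hat x)\ge t/2$. By Lemma 6, this has probability at most $CD^3t^{-1/2}\log^{5/2}t$. □

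Thus one can solve the restriction, fix $x_i=\hat x_i$ whenever $\Delta_i>t$, and solve the BoxQP that remains. For a prescribed success probability, neither $t$ nor the size bound on the remaining problem depends on $n$. The procedure does not provide a certificate of optimality.

### 4.3 Exactness of the restriction

**Theorem 3** *In the model of Sect. 1.2, fix $D\ge2$. There are $p>0$ and $n_1$, depending only on $D$ and the law of $\xi$, such that $\mathbb P(z^U=z)\ge p$ for all $n\ge n_1$.*

*Proof* Let $\mathcal H$ be the event that $\mathcal G$ holds, that statement (a) of Theorem 2 holds, and that $|S(t)|\le K$. By Theorem 2, we can choose integers $t$ and $K$ independent of $n$ such that $\mathbb P(\mathcal H)\ge\frac12$ for all large $n$.

On $\mathcal H$, set $\lambda_i=t+1$ for $i\in S(t)$ and $\lambda_i=0$ otherwise. Then $\Delta_i+\lambda_i>t$ for every $i$. By Lemma 7(c), the only minimizer of $q_\lambda$ is $\hat x$.

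Now take any reinforcement with $x=\hat x$, $T=S(t)$ and parameter $\lambda=t+1$. By (8), $x$ is optimal over the whole box for the new instance, and it remains the lexicographically first binary optimum. Put $L=t+C_1(t+1+K)$. For each $x$ and each $T$ with $|T|\le K$, Lemma 3, integrated over the $T\times T$ block, gives

$$\mathbb P\big(\mathcal H,\ \hat x=x,\ S(t)=T\big)\le4\,\mathbb P\big(z^U=z,\ \hat x=x,\ T\subseteq S(L)\big).$$

For $T=\emptyset$ this holds without any reinforcement. Summing over $x$ and $T$ and applying the Cauchy–Schwarz inequality, we get

$$\tfrac12\le4\,\mathbb E\big[\mathbf 1\{z^U=z\}(1+|S(L)|)^K\big]\le4\,\mathbb P(z^U=z)^{1/2}\Big(\mathbb E(1+|S(L)|)^{2K}\Big)^{1/2}.$$

By (11), the last expectation is bounded independently of $n$. □

### 4.4 Dependence on the diagonal

**Proposition 1** *For every sufficiently large $D$, there is a choice of $n=\Theta(D^2)$, the diagonal and $c$ in the model of Sect. 1.2 for which $\mathbb EF\ge\kappa D^2$ and $\mathbb E[z^U-z]\ge\kappa D^3$.*

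*Proof* Take $n=\lfloor(D/(100C_0))^2\rfloor$, $Q_{ii}=D$ and $c_i=-D/2$. With probability at least $\frac12$ we have $\|Q^\circ\|\le D/100$. In that case, throughout the box,

$$\Big|q(x)+\frac D2\sum_ix_i(1-x_i)\Big|\le\frac{Dn}{200}.$$

The center of the box then has value at most $-0.12Dn$. A point with at most $n/2$ fractional coordinates has value at least $-0.0675Dn$, and a binary point has value at least $-0.005Dn$. Hence $F>n/2$ and $z^U-z\ge Dn/10$. □

## 5 Conclusions

For bounded, centered i.i.d. off-diagonal entries and fixed $D$, the expected number of fractional coordinates and the expected error of the BQP restriction stay bounded as $n$ grows. This holds even when every diagonal entry is positive, so that the integrality rule of [9] applies to no variable. Enlarging such instances therefore does not make their optimal solutions less binary. By Theorem 1, test instances from this model can have a linear expected number of fractional coordinates only if $D=\Omega(\sqrt{n/\log n})$.

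We have not proved that the restriction fails to be exact with probability bounded away from zero for fixed $D$ and large $n$, although Table 1 suggests this for the standard generator. We also leave open whether the factor $\log D$ in Theorem 1 can be removed.
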